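# EXACT WINDOW CONDITIONS FOR STOCHASTIC APPROXIMATIONS DRIVEN BY SAMPLE AVERAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the projected recursion

$$\theta_n=\Pi_\Theta\{\theta_{n-1}+a_n g(\theta_{n-1},Y_n)\},\qquad n=1,2,\ldots$$

where $Y_n$ is an average over a window of $\ell_n\uparrow\infty$ consecutive states of a process that is never restarted. Bartusek and Makowski proved a.s. convergence when the error probabilities decay exponentially in $\ell_n$ and $\ell_n/\log n\to\infty$. We prove a theorem that contains theirs and needs neither a large deviations bound nor uniformity in the initial state. It suffices that a weak law of large numbers hold from some set of states, and that the excursions from this set be dominated by an integrable random variable. The windows may be random.

For every dominating law and every convex growth bound on $g$, our condition on the gains and windows is necessary and sufficient for convergence throughout the corresponding class of models. We evaluate it for bounded, Weibull and Pareto laws, and for arbitrary laws when $g$ grows linearly. We also find exact conditions for individual models: $a_n\log n/\ell_n\to0$ for each nondegenerate finite Markov chain, and $a_n\log^2n/\ell_n\to0$ for a tandem queue.

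## 1. INTRODUCTION

Tuning a stochastic system often comes down to solving

$$h(\theta)\equiv g(\theta,F(\theta))=0,\qquad\theta\in\Theta,\tag{1.1}$$

where $g$ is known and $F(\theta)$ is the long-run average of an observable $f(\theta,\cdot)$ at the operating point $\theta$. Following Robbins and Monro [21], one can substitute an estimate for $F$ and take small steps. When $g$ is nonlinear, a single observation gives a biased step. One therefore holds the parameter fixed during a window of $\ell_n$ observations, forms their average $Y_n$, and sets

$$\theta_n=\Pi_\Theta\{\theta_{n-1}+a_ng(\theta_{n-1},Y_n)\},\qquad n=1,2,\ldots\tag{1.2}$$

Each window begins in the state where the previous one ended. This paper determines how long the windows must be.

Building on Dupuis and Simha [7], Bartusek and Makowski [4, Thm. 1] analyzed (1.2) under the following two conditions, in which $\gamma_n\equiv g(\theta_{n-1},Y_n)-h(\theta_{n-1})$:

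**(E)** For each $\varepsilon>0$ there is $\beta>0$ such that $\mathbf P[\|\gamma_n\|\ge\varepsilon]\le e^{-\beta\ell_n}$ for large $n$.

**(L)** $\sum_ne^{-\beta\ell_n}<\infty$ for all $\beta>0$. For monotone windows this means $\log n/\ell_n\to0$.

They showed that bounded iterates converge a.s. to an interior, asymptotically stable point if they return infinitely often to a compact part of its domain of attraction. They derived (E) from large deviations bounds that are uniform in the parameter and the initial state, and checked these for i.i.d. samples and finite Markov chains. Infinite state spaces, random windows and the removal of exponential moments for nonlinear $g$ were left open [4, Sec. 10]. These restrictions matter for queues: the exponential bound already fails for the average length of an $M/M/1$ queue [6].

Other work treats Markovian averages by moment estimates. L'Ecuyer and Glynn [16] considered the $GI/G/1$ queue, and Fort and Moulines [8] the Monte Carlo EM algorithm. Closest to our setting is the theorem of Atchadé, Fort and Moulines [3, Thm. 6] on proximal gradient steps, for which $g$ is linear. It assumes geometric ergodicity and moments of some order $s\ge2$, and requires $\sum a_n/\ell_n<\infty$. The same summability condition appears in the recent [17, Thm. B.2].

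More is known when each update uses one observation. For sub-Gaussian martingale noise, $a_n\log n\to0$ is a classical sufficient condition [5]. Nguyen et al. [20] obtain the condition $\sum a_n^s<\infty$ for martingale noise with $s$ moments. Lauand and Meyn [15] allow all gains $n^{-\rho}$, $0<\rho<1$, for Markov noise under a multiplicative drift condition. Necessary and sufficient conditions on the individual noise path are given in [22].

Here we find the exact requirement on the gains and windows in terms of two features of the model: the law of its excursions and the growth of $g$. For growth of order $q\in[1,\infty]$, where $q=\infty$ means no growth restriction, the answer includes the following cases.

| Tail of the excursions | Growth of $g$ | Exact condition |
|---|---|---|
| bounded | $q<\infty$ | $a_n\log n/\ell_n\to0$ |
| bounded | $q=\infty$ | (L) |
| $e^{-r^\kappa}$, $0<\kappa\le1$ | any $q$ | $a_n^{1/q}(\log n)^{1/\kappa}/\ell_n\to0$ |
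| $r^{-s}$, $s>1$ | $q\ne s$ | $\sum a_n^{s/q}\ell_n^{1-s}<\infty$ |
| all integrable laws at once | $q=1$ | $\sup_n a_n(\ell_1+\dots+\ell_n)/\ell_n<\infty$ |

Thus, under the ergodicity assumptions of [3], the condition $\sum a_n/\ell_n<\infty$ improves for (1.2) to $\sum a_n^s\ell_n^{1-s}<\infty$, even for nonlinear $g$ of linear growth. For such $g$ and gains $a_n=O(1/n)$, a first moment suffices and the windows may grow arbitrarily slowly.

The main difficulty is that one excursion can run through many windows. The conditional bias of $\gamma_n$ then need not tend to zero. We charge each excursion to the window in which it begins, and use convexity to show that this can only overstate the error. The charges are then dominated by an i.i.d. array. The final step is the ODE method of Kushner and Clark [14].

Sections 2 and 3 set up the model, and Section 4 states the results. Sufficiency is proved in Sections 5–7. Section 8 treats i.i.d. samples and proves necessity. Section 9 treats Markov chains and queues, and Section 10 discusses the scope of the results. The table is derived in the Appendix.

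Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1[\cdot]$ is an indicator, $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. Random variable is abbreviated to rv. Neighborhoods of parameters are relative to $\Theta$.

## 2. THE BASIC INGREDIENTS

Fix a closed convex set $\Theta\subseteq\mathbb R^p$ with nearest-point projection $\Pi_\Theta$, and a measurable space $E$. Fix also measurable mappings $f:\Theta\times E\to\mathbb R^d$, $F:\Theta\to\mathbb R^d$ and $g:\Theta\times\mathbb R^d\to\mathbb R^p$. The following assumption is always in force.

**(A)** The gains $a_n>0$ are nonincreasing, with $a_n\to0$ and $\sum a_n=\infty$. The positive integers $\ell_n$ are nondecreasing, with $\ell_n\to\infty$.

Put $t_n=a_1+\dots+a_n$ and $B_j=\{n:j<t_n\le j+1\}$. For a sequence $v_n\in[0,\infty]$, define

$$\mathcal M(v_n)\equiv\limsup_{j\to\infty}\sum_{n\in B_j}a_nv_n .$$

This functional is monotone and subadditive, and $\mathcal M(1)=1$. We call the sequence *negligible* if $\mathcal M(v_n)=0$. In that case $a_nv_n\to0$.

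A *growth function* is a convex mapping $\phi:[0,\infty)\to[0,\infty]$ with $\phi(u)=u$ on $[0,1]$. It is nondecreasing, satisfies $\phi(u)\ge u$, and obeys

$$\sum_{i=1}^k\phi(u_i)\le\phi\Big(\sum_{i=1}^ku_i\Big)\le\sum_{i=1}^k\phi(ku_i).\tag{2.1}$$

The main examples are $\phi_q(u)=\max(u,u^q)$ for $1\le q<\infty$, and $\phi_\infty$, which is infinite for $u>1$.

A *reference variable* is a nonconstant rv $R\ge1$ with finite mean $\mu$. Given independent copies $\{R_{n,i},\ n\ge1,\ 1\le i\le\ell_n\}$, set

$$\bar R_n=\frac1{\ell_n}\sum_{i=1}^{\ell_n}R_{n,i},\qquad U_n=|\bar R_n-\mu| .$$

For fixed $R$ and $\phi$, our replacement for (L) is:

**(S)** For every $c>0$, the sequence $\phi(cU_n)$ is a.s. negligible.

By convexity and the Borel–Cantelli lemmas, (S) is equivalent to

$$\sum_j\mathbf P\Big[\sum_{n\in B_j}a_n\phi(cU_n)>1\Big]<\infty\quad\text{for all }c>0 .$$

It is therefore a condition on the two deterministic sequences. Theorem 3 makes it explicit.

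## 3. MODEL AND ASSUMPTIONS

Let $\{X_k,\ k\ge0\}$ be an $E$-valued process adapted to a filtration $\{\mathcal G_k\}$. Let $0=T_0<T_1<\cdots$ be finite stopping times, and put $\mathcal F_n=\mathcal G_{T_n}$. Starting from a $\mathcal G_0$-measurable $\theta_0\in\Theta$, run (1.2) with

$$Y_n=\frac1{T_n-T_{n-1}}\sum_{k=T_{n-1}+1}^{T_n}f(\theta_{n-1},X_k).$$

The windows are *deterministic* if $T_n-T_{n-1}=\ell_n$. This case includes the model of [4], with its windows laid end to end. As in [4], we assume:

**(H)** The mapping $h$ is continuous.

With $N_\Theta$ denoting the normal cone, the limiting ODE is

$$x(t)\in\Theta,\qquad h(x(t))-\dot x(t)\in N_\Theta(x(t))\quad\text{a.e.}\tag{3.1}$$

This is the usual projected ODE, because the velocity of a path in $\Theta$ is a.e. tangent to $\Theta$ and orthogonal to the normal cone.

Let $\theta^\star\in\Theta$ be asymptotically stable for (3.1). Its domain of attraction $\mathcal A$ consists of the points from which every maximal solution exists for all time and tends to $\theta^\star$. We use the following standard facts. The set $\mathcal A$ is open in $\Theta$. The solutions issued from a compact subset of $\mathcal A$ remain in a compact subset of $\mathcal A$ and converge uniformly. See [10, Chap. 7], which applies because the normal vector in (3.1) has length at most $\|h(x(t))\|$.

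We give two alternative sets of assumptions on the errors. In both, $Q$ ranges over the compact subsets of $\mathcal A$. The first generalizes (E).

**(D)** For every $Q$ and $\varepsilon>0$, there are $c>0$ and events $\Omega_n\in\mathcal F_n$ with $\sum\mathbf P[\Omega_n]<\infty$ such that

$$\mathbf P\big[\|\gamma_n\|>\varepsilon+\phi(cu),\ \theta_{n-1}\in Q,\ \Omega_n^c\,\big|\,\mathcal F_{n-1}\big]\le\mathbf P[U_n>u],\qquad u\ge0 .$$

The second set has three parts and asks for no uniformity over the state in which a window begins.

**(G$_\phi$)** For every $Q$ and $\varepsilon>0$, there is $c>0$ such that

$$\|\gamma_n\|\le\varepsilon+\phi\big(c\|Y_n-F(\theta_{n-1})\|\big)\quad\text{whenever }\theta_{n-1}\in Q .$$

For $\phi_\infty$, this holds if $g(\theta,F(\theta)+z)\to h(\theta)$ as $z\to0$, uniformly on each $Q$. Condition (G) of [4] asks for this uniformly on $\Theta$. For $\phi_q$, it holds if $F$ and $g$ are continuous and $\|g(\theta,y)\|=O(1+\|y\|^q)$ uniformly on each $Q$.

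Next, fix a measurable set $C\subseteq E$. A time $k$ with $X_k\in C$ is a *visit*. It is a visit *of window $n$* if $T_{n-1}\le k<T_n$. Write $k^{(L)}\le\infty$ for the $L$th visit after $k$. For $T_{n-1}<i\le T_n$, put

$$\vartheta_i=\theta_{n-1},\qquad Z_i=f(\vartheta_i,X_i)-F(\vartheta_i).$$

The *weight* of the excursion following a visit $k$ is

$$W_k(Q)=\sum_{k<i\le k^{(1)}}(1+\|Z_i\|)\,\mathbf 1[\vartheta_i\in Q].$$

**(R)** There is a.s. at least one visit. Window $n$ has at least $\ell_n$ observations and at most $\ell_n$ visits. For every $Q$ there is $c>0$ such that, for all $k$,

$$\mathbf P[W_k(Q)>cu\,|\,\mathcal G_k]\le\mathbf P[R>u]\quad\text{on }[X_k\in C],\qquad u\ge0 .$$

Deterministic windows meet the restriction in (R). So do windows that are prolonged after $\ell_n$ observations until the state is in $C$, and windows that end at the $\ell_n$th return to $C$.

**(W)** For every $\theta\in\mathcal A$ and $\varepsilon>0$, and all sufficiently large $L$, there is a neighborhood $O$ of $\theta$ such that

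$$\mathbf P\Big[\max_{k<l\le(k+L)\wedge T_n}\|Z_{k+1}+\dots+Z_l\|>\varepsilon L\,\Big|\,\mathcal G_k\Big]\le\varepsilon$$

whenever $k$ is a visit of window $n$ and $\theta_{n-1}\in O$.

Condition (W) is a weak law of large numbers at a fixed parameter value, started from $C$. It carries no rate.

## 4. THE CONVERGENCE RESULTS

**Theorem 1.** *Assume (A), (H) and (S). Assume also either (D), or the three conditions (G$_\phi$), (R) and (W). Then, for every compact $K\subseteq\mathcal A$,*

$$\lim_{n\to\infty}\theta_n=\theta^\star\quad\text{a.s. on the event }[\theta_n\in K\text{ i.o.}].\tag{4.1}$$

In particular, $\theta_n\to\theta^\star$ a.s. when $\Theta$ is compact and $\mathcal A=\Theta$. Condition (S) cannot be weakened for any pair $(R,\phi)$.

**Theorem 2.** *Suppose that (A) holds and (S) fails. Then there is a model with deterministic windows, $\Theta=\mathcal A=[-1,1]$ and $h(\theta)=-\theta$, which satisfies (D), (G$_\phi$), (R) and (W), and for which $\mathbf P[\theta_n\to0]=0$. If $\phi$ is finite, its states can be taken i.i.d.*

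To evaluate (S), let $R_1,R_2,\ldots$ be independent copies of $R$, and put

$$\rho_L(\varepsilon)=\mathbf P\big[\,|R_1+\dots+R_L-L\mu|>\varepsilon L\,\big].$$

We use the convention $1/\infty=0$.

**Theorem 3.** *Under (A), the following statements hold.*

1. *For $\phi_\infty$, (S) holds iff $\sum_n\rho_{\ell_n}(\varepsilon)<\infty$ for all $\varepsilon>0$. For bounded $R$, this is (L).*
2. *For $\phi_1$, (S) holds iff $\sum_na_n\,\rho_{\lceil\ell_n/a_n\rceil}(\varepsilon)<\infty$ for all $\varepsilon>0$.*
3. *For bounded $R$ and finite $\phi$, (S) holds iff $a_n\log n/\ell_n\to0$.*
4. *Let $\mathbf P[R>r]=e^{1-r^\kappa}$ for $r\ge1$, with $0<\kappa\le1$. For $\phi_q$, (S) holds iff $a_n^{1/q}(\log n)^{1/\kappa}/\ell_n\to0$.*
5. *Let $\mathbf P[R>r]=r^{-s}$ for $r\ge1$, with $s>1$. For $\phi_q$ with $q\ne s$, (S) holds iff $\sum_na_n^{s/q}\ell_n^{1-s}<\infty$.*
6. *For $\phi_1$, (S) holds for every reference variable iff $\sup_na_n(\ell_1+\dots+\ell_n)/\ell_n<\infty$. This is the case whenever $a_n=O(1/n)$.*

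Claims 1 and 2 show that linear growth of $g$ raises the effective window length from $\ell_n$ to $\ell_n/a_n$.

Theorem 1 of [4] is contained in the case of bounded $R$ and $\phi=\phi_\infty$. Indeed, (L) gives (S), while (E) and (L) give (D) with $\Omega_n=[\|\gamma_n\|\ge\varepsilon]$. Its hypotheses that the iterates are bounded and that $\theta^\star$ is interior are not needed.

## 5. A PROOF OF THEOREM 1

The proof passes through the following pathwise property.

**(N)** For every compact $Q\subseteq\mathcal A$, the sequence $\|\gamma_n\|\mathbf 1[\theta_{n-1}\in Q]$ is negligible.

Since $\mathcal A$ is open in $\Theta$, it is enough to check countably many $Q$. The next lemma is a localized form of the argument of Kushner and Clark [14]. For other uses of localization to avoid a boundedness hypothesis, see [13].

**Lemma 4.** *Assume (A) and (H). A path that satisfies (N) and enters a compact set $K\subseteq\mathcal A$ infinitely often converges to $\theta^\star$.*

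**Proof.** Enlarge $K$ so that it contains all points of $\Theta$ within some distance $r>0$ of $\theta^\star$. Let $Q_0\subseteq\mathcal A$ be a compact set containing the solutions issued from $K$. Decrease $r$ so that $Q=\{\theta\in\Theta:\operatorname{dist}(\theta,Q_0)\le r\}$ lies in $\mathcal A$.

For $m$ with $\theta_m\in K$, put $x_m(t)=\theta_n$ when $t_n\le t_m+t<t_{n+1}$. Fix $T>0$. We claim that every sequence of such indices $m\to\infty$ has a subsequence along which $x_m$ converges, uniformly on $[0,T]$, to a solution issued from $K$.

Let $\tau_m$ be the minimum of $T$ and the exit time of $x_m$ from $Q$. Since $\Pi_\Theta$ is nonexpansive, (N) gives

$$\|x_m(t)-x_m(t')\|\le|t-t'|\max_Q\|h\|+o(1)$$

uniformly for $t,t'\le\tau_m$. Hence, along a subsequence, $\tau_m\to\tau$ and $x_m(\cdot\wedge\tau_m)$ converges uniformly to a Lipschitz path $x$.

For $v\in\Theta$, expand and sum the inequalities

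$$\|\theta_n-v\|^2\le\|\theta_{n-1}+a_n(h(\theta_{n-1})+\gamma_n)-v\|^2 .$$

By (N), the quadratic terms and the terms involving $\gamma_n$ vanish in the limit. We obtain

$$\|x(t)-v\|^2-\|x(t')-v\|^2\le2\int_{t'}^t\langle h(x(u)),x(u)-v\rangle\,du,\qquad t'<t<\tau .$$

Differentiating shows that $x$ solves (3.1) on $[0,\tau]$. Thus $x_m(\tau_m)\to x(\tau)\in Q_0$, which forces $\tau_m=T$ eventually. This proves the claim.

Now fix $\delta\in(0,r)$. Choose $T$ so that all solutions from $K$ are within $\delta/2$ of $\theta^\star$ from time $T$ on. By the claim on $[0,3T]$, every large $m$ with $\theta_m\in K$ satisfies

$$\|\theta_n-\theta^\star\|\le\delta\quad\text{whenever }T\le t_n-t_m\le3T .$$

In particular, $\theta_{m'}\in K$ for some $m'$ with $T\le t_{m'}-t_m\le2T$. Repeating the argument from $m'$, and so on, covers all large $n$. ■

We also need a standard coupling.

**Lemma 5.** *Let $\Gamma_i\ge0$ be adapted to $\{\mathcal H_i\}$. Suppose that the conditional law of $\Gamma_i$ given $\mathcal H_{i-1}$ is stochastically dominated by a nonrandom law $\nu_i$. Then an extension of the probability space carries independent rvs $V_i\ge\Gamma_i$ with laws $\nu_i$.*

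**Proof.** Apply to $\Gamma_i$ its conditional distribution function, randomizing independently at the atoms. The resulting rv is uniform, and is independent of $\mathcal H_{i-1}$ and the earlier randomizations. Let $V_i$ be its image under the quantile function of $\nu_i$. ■

**Proof of Theorem 1.** By Lemma 4, it suffices to show that (N) holds a.s. Under (G$_\phi$), (R) and (W), this is Theorem 8 below.

Under (D), fix $Q$ and $\varepsilon$. On $[\theta_{n-1}\in Q]\cap\Omega_n^c$ put

$$\Gamma_n=\inf\{u\ge0:\|\gamma_n\|\le\varepsilon+\phi(cu)\},$$

and put $\Gamma_n=0$ elsewhere. By Lemma 5 we may assume $\Gamma_n\le U_n$ for all $n$. Only finitely many $\Omega_n$ occur, so eventually

$$\|\gamma_n\|\mathbf 1[\theta_{n-1}\in Q]\le\varepsilon+\phi(2cU_n).$$

Apply (S) and let $\varepsilon\downarrow0$. ■

## 6. SOME CONSEQUENCES OF (S)

This section shows that (S), whatever the reference variable, also controls bounded martingale errors. We start with a Chernoff bound.

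**Lemma 6.** *Let $V_n\ge0$ be adapted to $\{\mathcal H_n\}$, let $\lambda>0$, and let $\Lambda_n$ be constants with $\Lambda_n/\log n\to\infty$. Suppose that for large $n$,*

$$\mathbf E[e^{ya_nV_n}|\mathcal H_{n-1}]\le e^{\lambda ya_n},\qquad0\le y\le\Lambda_n .$$

*Then $\mathcal M(V_n)\le\lambda$ a.s.*

**Proof.** Put $y_j=\min_{n\in B_j}\Lambda_n$. Since $n\ge j/a_1$ on $B_j$, we have $y_j/\log j\to\infty$. For large $j$, successive conditioning gives

$$\mathbf P\Big[\sum_{n\in B_j}a_n(V_n-\lambda)>\varepsilon\Big]\le e^{-\varepsilon y_j}.$$

These bounds are summable for every $\varepsilon>0$. ■

Consider a uniformly bounded array $\{\zeta_{n,i},\ i\le k_n\}$, with nonrandom $k_n\le\ell_n$, which is a martingale difference sequence when read row by row. We call $D_n=\ell_n^{-1}|\sum_i\zeta_{n,i}|$ a *bounded martingale average*.

**Lemma 7.** *Condition (S) implies*

$$\frac{a_n\log n}{\ell_n}\to0,\qquad\text{and also}\quad\frac{\log n}{\ell_n}\to0\ \text{ if }\phi\text{ takes the value }\infty.\tag{6.1}$$

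*Under (6.1), $\phi(cD_n)$ is a.s. negligible for every bounded martingale average and every $c>0$.*

**Proof.** Assume (S). Choose $\delta>0$ with $\pi\equiv\mathbf P[R\ge\mu+\delta]\in(0,1)$. Suppose that $a_n\log n\ge b\ell_n$ for some $b>0$ and infinitely many $n$. Fix $\eta\in(0,1)$ with $\eta\log(1/\pi)\le b/2$.

For these $n$, divide the rows of $\{R_{m,i}\}$ with $n/2<m\le n$ into disjoint runs of $\lfloor\eta/a_n\rfloor$ consecutive rows. Each run has at most $(\eta/b)\log n$ entries. So there are at least a constant times $n/\log n$ runs, and each has all its entries at least $\mu+\delta$ with probability at least $n^{-1/2}$. By independence, some run has this property with probability tending to one.

After shortening the runs, we obtain a.s. arbitrarily remote intervals $I$ of rows such that

$$\eta/2\le\sum_{m\in I}a_m\le1,\qquad\bar R_m\ge\mu+\delta\quad(m\in I).\tag{6.2}$$

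Each such interval meets at most two blocks $B_j$. Hence $\mathcal M(U_n)\ge\delta\eta/4$, contrary to (S). This proves the first limit.

If $\phi$ takes the value $\infty$, then (S) forces $U_n\to0$ a.s. Hence $\sum\mathbf P[U_n>\varepsilon]<\infty$ for all $\varepsilon>0$. For any $\eta\in(0,1)$, require the first $\lceil\eta\ell_n\rceil$ entries of row $n$ to be at least $\mu+\delta$, and apply the weak law to the others. For large $n$ this gives

$$\mathbf P[U_n>\eta\delta/2]\ge\tfrac12\pi^{\eta\ell_n+1}.$$

Condition (L), which is the second limit, follows.

Now assume (6.1), and normalize so that $|\zeta_{n,i}|\le1$. If (L) holds, Azuma's inequality gives $D_n\to0$ a.s., which suffices. Otherwise $\phi$ is finite, and $\phi(cD_n)\le\phi(c)D_n$. For $\lambda>0$ and large $n$, Hoeffding's lemma gives

$$\mathbf E[e^{\lambda\ell_nD_n}|\text{ earlier rows}]\le2e^{\lambda^2\ell_n/2}\le e^{\lambda^2\ell_n}.$$

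By Jensen's inequality, Lemma 6 applies with $\Lambda_n=\lambda\ell_n/a_n$. Thus $\mathcal M(D_n)\le\lambda$ for every $\lambda>0$. ■

Since $(R-M)^+=R-R\wedge M$, we have for each $M>0$

$$\frac1{\ell_n}\sum_i(R_{n,i}-M)^+\le\mathbf E(R-M)^++U_n+D_n^M,\tag{6.3}$$

where $D_n^M$ is the bounded martingale average formed from $R_{n,i}\wedge M-\mathbf E[R\wedge M]$.

## 7. SUFFICIENT CONDITIONS FOR (N) AND (D)

The following result is the main step in the proof of Theorem 1.

**Theorem 8.** *Under (A), (S), (G$_\phi$), (R) and (W), property (N) holds a.s.*

**Proof.** Fix $Q$ and $\varepsilon\in(0,1)$. Let $c_0$ and $c_1$ be the constants in (G$_\phi$) and (R). Put $\eta=\varepsilon/(32c_0)$, and choose $M$ with $c_1\mathbf E(R-M)^+\le\eta$.

**Step 1 – Groups of excursions have a small mean error.** For a visit $k$ of window $n$, set

$$\Delta_k^L=\Big\|\sum_{k<i\le k^{(L)}\wedge T_n}Z_i\Big\|.$$

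We show that there is an integer $L$ for which

$$\mathbf E[\Delta_k^L|\mathcal G_k]\le\eta L\quad\text{whenever }\theta_{n-1}\in Q.\tag{7.1}$$

Let $\Sigma$ be the total weight of the $L$ consecutive excursions beginning at $k$, counting only those that exist. When $\theta_{n-1}\in Q$, it bounds both $\Delta_k^L$ and the number of terms in $\Delta_k^L$. By (R), its conditional law is dominated by that of $c_1S_L$, where $S_L=R_1+\dots+R_L$.

Fix $\theta\in Q$ and put $b=\lceil2c_1\mu\rceil$. Apply (W) with horizon $bL$ and tolerance $\eta/(4b)$. On $[\Sigma\le bL]$ we have $\Delta_k^L\le bL$, and in fact $\Delta_k^L\le\eta L/4$ unless the event in (W) occurs. For $L$ large and $\theta_{n-1}\in Q$ near $\theta$, it follows that

$$\mathbf E[\Delta_k^L|\mathcal G_k]\le\eta L/2+c_1\mathbf E[S_L;\,S_L>2\mu L].$$

The last term is $o(L)$, because $S_L/L\to\mu$ in $L^1$. So (7.1) holds near $\theta$ with some $L=L(\theta)$.

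By the triangle inequality and conditioning at the visits $k^{(L)},k^{(2L)},\ldots$ that precede $T_n$, the bound passes from $L$ to its multiples. Cover $Q$ by finitely many of these neighborhoods, and take a common multiple of their values of $L$. This proves (7.1).

**Step 2 – Coupling with the reference array.** For $i\le\ell_n$, let $\sigma_{n,i}$ be the $i$th visit of window $n$ if there is one. Otherwise let it be the first visit at or after $T_n$, possibly $\infty$. Read row by row, these form a nondecreasing sequence of stopping times.

Window $n$ has at most $\ell_n$ visits. Hence, when $\sigma_{n,i}<T_n$, the next member of the sequence is the next visit. Lemma 5 therefore applies along this sequence, and we may assume that

$$W_{\sigma_{n,i}}(Q)\le c_1R_{n,i}\quad\text{on }[\sigma_{n,i}<T_n].\tag{7.2}$$

For $0\le r<\ell_n/L$, let $\Delta_{n,r}$ equal $\Delta^L_{\sigma_{n,rL+1}}$ if $\sigma_{n,rL+1}<T_n$ and $\theta_{n-1}\in Q$, and zero otherwise. Define the *charge* of window $n$ by

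$$A_n=\frac1{\ell_n}\Big(\sum_r(\Delta_{n,r}\wedge c_1LM)+c_1\sum_i(R_{n,i}-M)^++c_1M\Big).$$

By (7.2), $\Delta_{n,r}$ exceeds $c_1LM$ by at most the sum of $c_1(R_{n,i}-M)^+$ over the indices $rL<i\le(r+1)L\wedge\ell_n$ of its group. We conclude that

$$\Big\|\sum_{\sigma_{n,1}\wedge T_n<i\le T_n}Z_i\Big\|\le\ell_nA_n\quad\text{if }\theta_{n-1}\in Q.\tag{7.3}$$

Directly from (7.2), we also have

$$W_k(Q)\le\ell_nA_n\quad\text{for every visit }k\text{ of window }n.\tag{7.4}$$

**Step 3 – The charges are small.** Each $\Delta_{n,r}$ is known at the stopping time that begins the next group. For the last group of a row, this time is $\sigma_{n+1,1}\ge T_n$. Center $\Delta_{n,r}\wedge c_1LM$ at its conditional mean given $\mathcal G_{\sigma_{n,rL+1}}$. This produces a bounded martingale average $D_n$.

By (7.1), the conditional means in row $n$ add up to at most $\eta L\lceil\ell_n/L\rceil$. With (6.3), we obtain for large $n$

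$$A_n\le4\eta+D_n+c_1U_n+c_1D_n^M .$$

Put $v_n=\phi(2c_0A_n)$. By (2.1),

$$v_n\le\varepsilon+\phi(8c_0D_n)+\phi(8c_0c_1U_n)+\phi(8c_0c_1D_n^M).$$

The last three sequences are negligible by (S) and Lemma 7. Hence, a.s.,

$$\mathcal M(v_n)\le\varepsilon\qquad\text{and}\qquad a_nv_n\to0.\tag{7.5}$$

**Step 4 – Excursions that cross window boundaries.** If there is a last visit, its excursion has finite weight by (R). Then $\theta_n\in Q$ only finitely often, and there is nothing to prove. So suppose that there are infinitely many visits.

The part of window $n$ omitted from (7.3) contributes at most

$$H_n=\mathbf 1[\theta_{n-1}\in Q]\sum_{T_{n-1}<i\le\sigma_{n,1}\wedge T_n}\|Z_i\|.$$

Since $T_n-T_{n-1}\ge\ell_n$, (G$_\phi$) and (2.1) give

$$\|\gamma_n\|\mathbf 1[\theta_{n-1}\in Q]\le\varepsilon+v_n+\phi(2c_0H_n/\ell_n).\tag{7.6}$$

For large $n$, let $m(n)<n$ be the last earlier window that has a visit. Then $m(n)\to\infty$. The sums $H_n$ with $m(n)=m$ run over disjoint parts of one excursion, namely the last one begun in window $m$. By (7.4), they add up to at most $\ell_mA_m$. The monotonicity in (A) and the first inequality in (2.1) now yield

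$$\sum_{n:\,m(n)=m}a_n\phi(2c_0H_n/\ell_n)\le a_m\,\phi\Big(\frac{2c_0}{\ell_m}\sum_{n:\,m(n)=m}H_n\Big)\le a_mv_m .$$

As $n$ ranges over $B_j$, every value of $m(n)$ lies in $B_j$, except for the single value $m_j=m(\min B_j)$. Therefore

$$\sum_{n\in B_j}a_n\phi(2c_0H_n/\ell_n)\le a_{m_j}v_{m_j}+\sum_{m\in B_j}a_mv_m .$$

By (7.5) and (7.6), $\mathcal M(\|\gamma_n\|\mathbf 1[\theta_{n-1}\in Q])\le3\varepsilon$ a.s. Let $\varepsilon\downarrow0$. ■

We next show that (L) can be relaxed within the large deviations framework of [4], which has no Markov structure inside a window. There the windows are deterministic. Given $\mathcal F_{n-1}$, window $n$ is distributed as the first $\ell_n$ coordinates $\xi_1,\xi_2,\ldots$ under a law $\mathbf P_{\theta,x}$, with $\theta=\theta_{n-1}$ and $x=X_{T_{n-1}}$.

Write $z_\theta=f(\theta,\cdot)-F(\theta)$. Conditions (C1)–(C3) of [4] imply

$$\limsup_{L\to\infty}\ \sup_{\theta,x}\frac1L\log\mathbf E_{\theta,x}\exp\Big\langle t,\sum_{i=1}^Lz_\theta(\xi_i)\Big\rangle=o(\|t\|),\qquad t\to0.\tag{7.7}$$

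**Proposition 9.** *In this framework, (7.7) and (G$_\phi$) imply (D), with $R-1$ standard exponential. Hence, under (H) and for $\phi=\phi_q$, the convergence (4.1) holds as soon as $a_n^{1/q}\log n/\ell_n\to0$.*

**Proof.** Given $\eta>0$, choose $\lambda>0$ so that the left side of (7.7) is less than $\lambda\eta$ when $\|t\|=\lambda$. Apply Chernoff's bound in the $2d$ coordinate directions. For large $n$ and all $u\ge0$,

$$\mathbf P\big[\|Y_n-F(\theta_{n-1})\|>\sqrt d\,(2\eta+u/\lambda)\,\big|\,\mathcal F_{n-1}\big]\le2d\,e^{-\lambda\eta\ell_n}e^{-\ell_nu}.$$

View $\ell_n(\bar R_n-1)$ as the $\ell_n$th point of a unit Poisson process. Requiring that there be no point in $(\ell_n,\ell_n+\ell_nu]$ shows that, for large $n$,

$$\mathbf P[U_n>u]\ge\mathbf P[\bar R_n>\mu]\,e^{-\ell_nu}\ge\tfrac13e^{-\ell_nu}.$$

So the conditional probability above is eventually at most $\mathbf P[U_n>u]$. Outside its event, and when $\theta_{n-1}\in Q$, (G$_\phi$) gives

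$$\|\gamma_n\|\le\varepsilon+\phi(4c\sqrt d\,\eta)+\phi(2c\sqrt d\,u/\lambda).$$

Taking $\eta$ small proves (D), the events $\Omega_n$ being used only to discard finitely many $n$. The last assertion follows from Theorem 1 and Claim 4 of Theorem 3. ■

## 8. THE I.I.D. CASE

Suppose that the windows are deterministic and that, given $\mathcal G_{k-1}$, the state $X_k$ has law $\nu_{\vartheta_k}$. Let $F(\theta)=\int f(\theta,x)\,\nu_\theta(dx)$ and $C=E$. Then (R) holds if, for each $Q$ and some $c$,

$$\nu_\theta[\|z_\theta\|>cu]\le\mathbf P[R>u],\qquad\theta\in Q,\ u\ge0 .$$

This also gives (W). Indeed, truncation at level $cM$ shows that, uniformly on $Q$,

$$\mathbf E_\theta\Big\|\sum_{i\le L}z_\theta(\xi_i)\Big\|\le cM\sqrt L+2cL\,\mathbf E[R;R>M].$$

The left side is thus $o(L)$ uniformly, and Doob's inequality applies. Models of essentially this kind already show that (S) is necessary.

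**Proof of Theorem 2.** Negligibility of $\phi(cU_n)$ is a tail event. Since (S) fails, it has probability zero for some $c$.

If $\phi$ is finite, let the states of window $n$ be $R_{n,1},\ldots,R_{n,\ell_n}$. Put

$$f(\theta,x)=x,\qquad F(\theta)=\mu,\qquad g(\theta,y)=-\theta+\phi(c|y-\mu|).$$

Then $\gamma_n=\phi(cU_n)$.

For general $\phi$, give the state a second coordinate, equal to 1 at the first observation of each window and to 0 at the others. Then $Y_n=(\bar R_n,1/\ell_n)$ and $F=(\mu,0)$. Define $\psi(1/\ell)=\max\{1/a_n:\ell_n=\ell\}$ for the lengths $\ell$ that occur, and $\psi=0$ elsewhere. Put

$$g(\theta,y)=-\theta+\min\{\phi(c|y_1-\mu|),\psi(y_2)\}.$$

In both cases $h(\theta)=-\theta$ and $0\le\gamma_n\le\phi(cU_n)$, with equality on the right whenever $a_n\gamma_n<1$. The upper bound gives (D) and (G$_\phi$). With $C=E$, each weight is at most $(3+\mu)R_{n,i}$, which gives (R). The strong law gives (W).

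On $[\theta_n\to0]$ the projection is eventually inactive, so

$$a_n\gamma_n=\theta_n-\theta_{n-1}+a_n\theta_{n-1}.$$

Summing over $B_j$ shows that $\gamma_n$ is negligible. Then $\gamma_n=\phi(cU_n)$ eventually, so $\phi(cU_n)$ is negligible. This event has probability zero. ■

## 9. THE MARKOV CASE

Suppose now that, for transition kernels $\{P_\theta\}$,

$$\mathbf P[X_k\in\cdot\,|\,\mathcal G_{k-1}]=P_{\vartheta_k}(X_{k-1},\cdot).$$

Let $\mathbf P_{\theta,x}$ be the law of the chain with kernel $P_\theta$ started at $x$. From a visit to the end of its window, the state process is an initial segment of such a chain. Thus (W) follows if, for all $\theta\in\mathcal A$ and $\varepsilon>0$,

$$\lim_{L\to\infty}\ \inf_O\ \sup_{\theta'\in O,\,x\in C}\mathbf P_{\theta',x}\Big[\max_{l\le L}\Big\|\sum_{i=1}^lz_{\theta'}(\xi_i)\Big\|\ge\varepsilon L\Big]=0,\tag{9.1}$$

where $O$ ranges over the neighborhoods of $\theta$.

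**Lemma 10.**

1. *Suppose that $C$ is finite. For $x\in C$, suppose that $L^{-1}\sum_{i\le L}z_\theta(\xi_i)\to0$ $\mathbf P_{\theta,x}$-a.s., and that the finite-dimensional laws of $\{z_\theta(\xi_i)\}$ are weakly continuous in $\theta$. Then (W) holds.*
2. *Suppose that $P_\theta V\le\varrho V+b$ for all $\theta$, with $1\le V<\infty$ and $0<\varrho<1$. Let $C=\{V\le2b/(1-\varrho)\}$, and let the windows be as in (R). If $\sup_\theta\|z_\theta\|^s=O(V)$ with $s>1$, then (R) holds with tail $r^{-s}$. If $\sup_\theta\|z_\theta\|=O(1+\log V)$, then (R) holds with tail $e^{1-\sqrt r}$.*
3. *In the first case of Claim 2, suppose also that $\sup_\theta\sum_{i\ge0}\|P_\theta^iz_\theta\|=O(V^{1/s})$. Then (W) holds, with no continuity assumption on the kernels.*

**Proof.** (Claim 1.) The strong law makes the probability in (9.1) tend to zero at $\theta'=\theta$. For fixed $L$, that probability is upper semicontinuous in $\theta'$ by the portmanteau theorem.

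(Claim 2.) Outside $C$ we have $P_\theta V\le\varrho_1V$, with $\varrho_1=(1+\varrho)/2$. On $C$, $P_\theta V$ is bounded. Hence $C$ is reached a.s., and at each visit $k$,

$$\mathbf E[V(X_{k+i});\,k+i\le k^{(1)}\,|\,\mathcal G_k]\le b_1\varrho_1^i,\qquad i\ge1,$$

for a constant $b_1$. In the first case, Minkowski's inequality bounds the conditional $s$th moment of $W_k(Q)$. In the second, outside an event of probability exponentially small in $r$, the excursion lasts at most $r$ steps and $V\le e^r$ throughout it. Its weight is then $O(r^2)$. In either case (R) holds for large $c$.

(Claim 3.) We use the Poisson equation, as in [19]. With $u=\sum_{i\ge0}P_\theta^iz_\theta$,

$$\sum_{i=1}^lz_\theta(\xi_i)=\sum_{i=1}^l\big(u(\xi_i)-P_\theta u(\xi_{i-1})\big)+P_\theta u(\xi_0)-P_\theta u(\xi_l).$$

Each term on the right has a bounded moment of order $s'=s\wedge2$, uniformly in $\theta$ and $x\in C$. The sum is a martingale, so Burkholder's inequality shows that the maximum in (9.1) has $s'$th moment $O(L)$. Since $s'>1$, (9.1) follows. ■

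Assumptions H3–H5 of [3] imply the hypotheses of Claim 3. With Claim 5 of Theorem 3, this justifies the comparison made in Section 1.

For a single queue, monotonicity can replace the drift condition. Consider the waiting times

$$X_k=(X_{k-1}+\vartheta_kS_k-I_k)^+$$

of a $GI/G/1$ queue, whose service requirement $S_k$ and interarrival time $I_k$ are independent of $\mathcal G_{k-1}$. Let $\Theta=[\theta_-,\theta_+]\subset(0,\infty)$, with $\theta_+\mathbf ES_1<\mathbf EI_1<\infty$. Let $f(\theta,x)=x$ and $C=\{0\}$, and let $F$ be the stationary mean waiting time.

**Corollary 11.** *Suppose that $\mathbf ES_1^2<\infty$, that $g$ is continuous with $|g(\theta,y)|=O(1+|y|)$, and that $a_n=O(1/n)$. Then (4.1) holds for every sequence $\ell_n\uparrow\infty$ and all windows allowed by (R).*

The second moment condition is exactly what makes $F$ finite [1, Chap. X].

**Proof.** We have $F(\theta)=\mathbf E\sup_{k\ge0}\sum_{i\le k}(\theta S_i-I_i)$, which is continuous by dominated convergence. Thus (H) and (G$_{\phi_1}$) hold.

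Each excursion is bounded pathwise by the excursion with the same input and parameter $\theta_+$. By the regenerative formula for $F(\theta_+)$, the sum of $1+X_i$ over the latter excursion is integrable. This gives (R), after adding an independent Bernoulli rv if the sum is constant. Claim 1 of Lemma 10 gives (W), and Claim 6 of Theorem 3 gives (S). ■

We end with two settings in which the condition is exact for each individual model. Both use deterministic windows.

*Finite chains.* The set $E$ is finite, each $P_\theta$ is irreducible, and $F$ is the stationary mean of $f$. The mappings $P_\theta$, $f$ and $g$ are continuous. We call the model *nondegenerate* if $\theta^\star$ is interior and some cycle $x_1\to\dots\to x_r\to x_1$ of positive probability under $P_{\theta^\star}$ satisfies

$$e\equiv g\Big(\theta^\star,\frac1r\sum_{i=1}^rf(\theta^\star,x_i)\Big)\ne0 .$$

*A tandem queue.* This is a discrete-time version of the problem of Meketon [18] that is cited as motivation in [4]. The state $(x_1,x_2)$ gives the two queue lengths. At each step one of the following occurs: an arrival, with probability $\lambda$; a service at station 1, with probability $\theta$; a service at station 2, with probability $\nu$; or nothing. Service at an empty station has no effect.

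Let $\Theta=[\theta_-,\theta_+]$, with $0<\lambda<\theta_-\wedge\nu$ and $\lambda+\theta_++\nu\le1$. For $f=x_1+x_2$, the product form [1, Chap. IV] gives

$$F(\theta)=\frac{\lambda}{\theta-\lambda}+\frac{\lambda}{\nu-\lambda}.$$

Take $g(\theta,y)=y-J$, where $J=F(\theta^\star)$ and $\theta^\star$ is interior. Since $F$ is strictly decreasing, $\mathcal A=\Theta$.

**Theorem 12.** *Assume (A).*

1. *For a finite chain, (4.1) holds if $a_n\log n/\ell_n\to0$. If this limit fails and the model is nondegenerate, then $\mathbf P[\theta_n\to\theta^\star]=0$.*
2. *For the tandem queue, $\mathbf P[\theta_n\to\theta^\star]$ equals 1 if $a_n\log^2n/\ell_n\to0$, and equals 0 otherwise.*

In particular, (A) and (L) do not suffice for the tandem queue. A counterexample is $a_n=(\log(n+1))^{-1/2}$ with $\ell_n=\lceil(\log(n+1))^{3/2}\rceil$.

**Proof.** (Sufficiency.) For a finite chain, take $C=E$ and $R$ bounded. The mapping $F$ is continuous, and $Y_n$ is bounded while $\theta_{n-1}\in Q$. Hence (H), (G$_{\phi_1}$) and (R) hold. Apply Claim 1 of Lemma 10 and Claim 3 of Theorem 3.

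For the tandem queue, choose $1<\beta<\alpha<(\theta_-\wedge\nu)/\lambda$, and put $V=\alpha^{x_1}+\beta^{x_1+x_2}$. When $x_1>0$, $P_\theta$ multiplies the first term by $1+(\alpha-1)(\lambda-\theta/\alpha)$. When $x_2>0$, it multiplies the second by $1+(\beta-1)(\lambda-\nu/\beta)$. Both factors are at most some $\varrho_0<1$. Since $\beta<\alpha$,

$$P_\theta V\le\varrho_0V+\alpha+\beta^{x_1+1}\le\varrho V+b$$

for suitable $\varrho<1$ and $b$. The sublevel sets of $V$ are finite, and $|z_\theta|=O(1+\log V)$. Apply Claims 1 and 2 of Lemma 10, and Claim 4 of Theorem 3 with $q=1$ and $\kappa=1/2$.

(Necessity.) We prescribe a path from each state. For the finite chain, it reaches the cycle by a shortest route possible under $P_{\theta^\star}$, and then follows the cycle. For the queue, it consists of arrivals only. Its transitions have probability at least some $\pi\in(0,1)$ while the parameter lies in a small neighborhood $O$ of $\theta^\star$.

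Put $k=1$ for the chain and $k=2$ for the queue. Suppose that $a_n\log^kn\ge b\ell_n$, with $b>0$, along an infinite set of $n$. For such $n$, set

$$\Lambda=\lfloor\eta\log n\rfloor,\qquad\eta=\frac1{2\log(1/\pi)} .$$

Choose indices $m\in[n/2,n-\Lambda]$ spaced $\Lambda$ apart. Their number is of order $n/\log n$. Call $m$ a *success* if the $\Lambda$ transitions after $T_m$ follow the prescribed path.

These trials occupy disjoint time intervals. Given the past, a trial fails with the parameter remaining in $O$ with probability at most $1-\pi^\Lambda\le1-n^{-1/2}$. The probability that all trials fail in this way tends to zero. Hence, a.s. on $[\theta_n\to\theta^\star]$, a success occurs for infinitely many of these $n$.

On this event the projection is eventually inactive. Consider a late success $m$, and let $m'\le n$ be the window containing its last transition. Note that $a_i/\ell_i\ge a_n/\ell_n$ for $i\le n$.

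For the finite chain, $g(\theta_{i-1},Y_i)=e+o(1)$ uniformly for $m<i<m'$, and the last update is $O(a_{m'})$. Therefore

$$\langle e,\theta_{m'}-\theta_m\rangle\ge\frac{\|e\|^2}{2}\,\frac{a_n}{\ell_n}\Lambda-o(1)\ge\frac{\|e\|^2b\eta}{2}-o(1).$$

For the queue, the $l$th state of the trial has $f\ge l$. Hence $Y_i\ge\ell_i/2\ge2J$ for $m<i<m'$, and

$$\theta_{m'}-\theta_m\ge\frac12\sum_{i=m+1}^{m'}a_iY_i-a_{m'}J\ge\frac{a_n}{\ell_n}\frac{\Lambda^2}{4}-o(1)\ge\frac{b\eta^2}{4}-o(1).$$

Either bound contradicts convergence. ■

## 10. CLOSING COMMENTS

**a.** Theorem 2 shows that (S) is necessary for the class of models determined by $R$ and $\phi$. A particular member of the class may converge under less. Necessity for individual models is proved here in the settings of Theorem 12.

**b.** As in [4], return to a compact part of $\mathcal A$ is a hypothesis unless $\Theta$ is compact and $\mathcal A=\Theta$. We have not addressed the stability of unconstrained schemes, which is part of [15, 20], or the constant gains and general proximal steps of [3].

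**c.** Condition (R) concerns excursions during which the parameter may change. Section 9 verifies it by a common drift function or by monotonicity. We do not know how far it can be replaced by assumptions on the chains with frozen parameters.

**d.** Theorems 1 and 2 cover the case $q=s$ omitted from Claim 5 of Theorem 3, but we have not reduced (S) to a closed form there.

## APPENDIX: A PROOF OF THEOREM 3

**Claims 1 and 3.** For $\phi_\infty$, (S) is equivalent to $U_n\to0$ a.s. The Borel–Cantelli lemmas give the series criterion. If $R$ is bounded, $U_n$ is a bounded martingale average, so Lemma 7 gives the remaining assertions.

**Claim 2.** The argument uses ideas from complete convergence along subsequences [2, 11] and from the weighted strong law of [12].

List the reference array row by row as $R_1,R_2,\ldots$. Give each index $k$ of row $n$ the weight $w_k=a_n/\ell_n$, so that $w_k\downarrow0$. Consider the property

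$$\sup\Big\{\Big|\sum_{k\in I}w_k(R_k-\mu)\Big|:\ \min I\ge m,\ \sum_{k\in I}w_k\le2\Big\}\to0\quad\text{a.s. as }m\to\infty,\tag{A.1}$$

where $I$ ranges over integer intervals.

*Step 1 – (S) is equivalent to (A.1).* An interval in (A.1) consists of full rows from boundedly many blocks $B_j$, and at most two partial rows. A part of row $n$ contributes at most $a_n(U_n+2\mu)$. Thus (S) implies (A.1).

Conversely, (A.1) excludes the intervals (6.2), so $a_n\log n/\ell_n\to0$. By Lemma 7, $D_n^M$ is negligible. Also,

$$U_n=(\bar R_n-\mu)+2(\mu-\bar R_n)^+\le(\bar R_n-\mu)+2D_n^M+2\mathbf E(R-M)^+ .$$

Multiply by $a_n$, sum over $B_j$, and let $j$ and then $M$ tend to infinity. This gives (S).

*Step 2 – Dyadic pieces.* For $i\ge0$, put

$$I_i=\{k:2^{-i-1}<w_k\le2^{-i}\},\qquad\tau_i=2^{-i}|I_i| .$$

Cut $I_i$ into $\lfloor\tau_i\rfloor$ pieces of $2^i$ consecutive indices, and a remainder of fewer than $2^i$ indices. List all the remainder indices as $k_1<k_2<\cdots$. If $k_m\in I_i$, then $m<2^{i+1}$, so $w_{k_m}\le2/m$.

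Since $R$ is integrable, $R_{k_m}\le m$ eventually, and $\sum m^{-2}\mathbf E[R^2;R\le m]<\infty$. Hence

$$\sum_mw_{k_m}\big(R_{k_m}-\mathbf E[R;R\le m]\big)$$

converges a.s. As $\mathbf E[R;R\le m]\to\mu$, the remainder indices contribute $o(1)$ to (A.1).

Each piece has total weight in $(1/2,1]$, so an interval in (A.1) meets boundedly many pieces. On a piece of $I_i$ the weights are monotone and lie in $(2^{-i-1},2^{-i}]$. By summation by parts, the largest absolute partial sum of $w_k(R_k-\mu)$ on the piece is within a factor 4 of that of $2^{-i}(R_k-\mu)$. Set

$$p_i(\varepsilon)=\mathbf P\Big[\max_{l\le2^i}\Big|\sum_{k\le l}(R_k-\mu)\Big|>\varepsilon2^i\Big].$$

The pieces are independent. So (A.1) holds iff $\sum_i\lfloor\tau_i\rfloor p_i(\varepsilon)<\infty$ for all $\varepsilon>0$.

The strong law, applied to the independent stretches $(2^i,2^{i+1}]$, shows that $\sum_ip_i(\varepsilon)<\infty$ in any case. Therefore (S) is equivalent to

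$$\sum_i\tau_i\,p_i(\varepsilon)<\infty\quad\text{for all }\varepsilon>0.\tag{A.2}$$

*Step 3 – Return to the rows.* The gains of the rows in $I_i$ add up to a number between $\tau_i/2$ and $\tau_i$. For these rows, $N=\lceil\ell_n/a_n\rceil$ lies in $[2^i,2^{i+1}]$. Splitting a sum in two gives $\rho_N(2\varepsilon)\le2p_i(\varepsilon)$. For large $i$, Ottaviani's inequality and the weak law give $p_i(4\varepsilon)\le2\rho_N(\varepsilon)$. Hence (A.2) is equivalent to the condition in Claim 2.

**Necessity in Claims 4–6.** Put $b_n=\ell_na_n^{-1/q}$, a nondecreasing sequence. By (6.3),

$$\max_i\frac{R_{n,i}}{b_n}\le a_n^{1/q}\Big(\frac M{\ell_n}+\mathbf E(R-M)^++U_n+D_n^M\Big).$$

Assume (S) for $\phi_q$. If $q<\infty$, the right side tends to zero because $a_nU_n^q\to0$. If $q=\infty$, then $U_n$ and $D_n^M$ tend to zero, and $M$ is arbitrary. In both cases the left side tends to zero a.s. By independence,

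$$\sum_n\ell_n\mathbf P[R>\varepsilon b_n]<\infty\quad\text{for all }\varepsilon>0.\tag{A.3}$$

For the Pareto law, this is the series in Claim 5. For any law, (A.3) and monotonicity show that $L_n\mathbf P[R>\varepsilon b_n]$ is bounded, where $L_n=\ell_1+\dots+\ell_n\ge n$. For the Weibull law, this gives $\log n=o(b_n^\kappa)$, as in Claim 4.

For Claim 6, take $q=1$ and suppose that $L_n/b_n$ is unbounded. Choose $n_k$ with $b_{n_k}\ge1$ and $L_{n_k}\ge4^kb_{n_k}$. Let $R$ have mass $2^{-k-1}/b_{n_k}$ at $2b_{n_k}$ for each $k\ge1$, and its remaining mass at 1. Then $R$ is integrable, but $L_{n_k}\mathbf P[R>b_{n_k}]\ge2^{k-1}$. So (S) fails for this $R$.

**Sufficiency in Claim 6.** The condition says that $w_k=O(1/k)$. Then $\tau_i$ is bounded, and (A.2) follows from $\sum_ip_i(\varepsilon)<\infty$. The last assertion of the claim follows from $L_n\le n\ell_n$.

**Sufficiency in Claims 4 and 5.** Below, $c'$ denotes a constant that may change from line to line. We use the following form of the Fuk–Nagaev inequality [9]. For independent nonnegative rvs $V_i$, and for $1<r\le2$, $k\ge1$ and $x>0$,

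$$\mathbf P\Big[\sum(V_i-\mathbf EV_i)\ge x\Big]\le\sum\mathbf P[V_i>x/k]+\Big(e\,k^{r-1}x^{-r}\sum\mathbf EV_i^r\Big)^k.\tag{A.4}$$

It is Bennett's inequality applied to $V_i\mathbf 1[V_i\le x/k]$.

*Tail bounds.* Fix $\eta\in(0,1)$. There is $\beta>0$ such that, for large $n$ and all $u\ge\eta$,

$$\mathbf P[U_n>u]\le\begin{cases}c'e^{-\beta(\ell_nu)^\kappa}&\text{in Claim 4,}\\ c'\ell_n^{1-s}u^{-s}&\text{in Claim 5.}\end{cases}\tag{A.5}$$

Indeed, downward deviations require $u<\mu$, and their probability is exponentially small in $\ell_n$ because $R\ge0$. For upward deviations in Claim 5, use (A.4) with $r<s$ and $k(r-1)\ge s$.

For upward deviations in Claim 4, put $x=\ell_nu\ge1$ and $m_2=\mathbf E[R^2e^{R^\kappa/2}]$. Let $y=\beta_0x^{\kappa-1}$, with $\beta_0=\min(1/2,\eta/(2m_2))$. On $[R\le x]$ we have $yR\le R^\kappa/2$, so $\mathbf E[e^{yR};R\le x]\le\exp(y\mu+y^2m_2)$. Hence

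$$\mathbf P[\bar R_n>\mu+u]\le(x/\eta)e^{1-x^\kappa}+e^{-\beta_0x^\kappa/2},$$

which completes the proof of (A.5).

For $q=\infty$, both claims follow from (A.5) and Claim 1. For $q<\infty$, put $V_n=U_n^q\mathbf 1[U_n>\eta]$. Then $\phi_q(cU_n)\le\phi_q(c\eta)+c'V_n$. Since $\eta$ is arbitrary, it suffices to show that $V_n$ is negligible.

*The Weibull case.* By (A.5), $\mathbf P[a_nV_n>1]\le c'e^{-\beta b_n^\kappa}$, which is summable. We may therefore replace $V_n$ by $V_n'=V_n\mathbf 1[a_nV_n\le1]$. For $0\le y\le\Lambda_n\equiv\beta b_n^\kappa/2$,

$$ya_nV_n'\le\Lambda_n(a_nV_n')^{\kappa/q}\le\beta(\ell_nU_n)^\kappa/2 .$$

Using $e^t\le1+te^t$, we get

$$\mathbf Ee^{ya_nV_n'}\le1+ya_n\,\mathbf E\big[V_ne^{\beta(\ell_nU_n)^\kappa/2}\big].$$

The last expectation tends to zero by (A.5). Since $\Lambda_n/\log n\to\infty$, Lemma 6 applies with every $\lambda>0$.

*The Pareto case.* Put $d_n=a_n^{s/q}\ell_n^{1-s}$, which is summable by hypothesis. By (A.5),

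$$\mathbf P[a_nV_n>v]\le c'd_nv^{-s/q},\qquad v>0 .$$

If $s<q$, then $\mathbf E[a_nV_n\wedge1]\le c'd_n$, so $\sum a_nV_n<\infty$ a.s.

If $s>q$, choose $1<r<\min(2,s/q)$, and put $\tau=(r-1)/(s/q-1)\in(0,1)$. By (A.5), both $\mathbf EV_n$ and $\mathbf EV_n^r$ are $O(\ell_n^{1-s})$. Since $a_n^r\ell_n^{1-s}\le d_n^\tau a_n^{1-\tau}$, Hölder's inequality gives

$$\sum_{n\in B_j}\mathbf E(a_nV_n)^r\le c'\Big(\sum_{n\in B_j}d_n\Big)^\tau .$$

For each $\varepsilon>0$, (A.4) with $k=1/\tau$ now yields

$$\mathbf P\Big[\sum_{n\in B_j}a_n(V_n-\mathbf EV_n)\ge\varepsilon\Big]\le c'\sum_{n\in B_j}d_n .$$

These bounds are summable in $j$, and $\mathbf EV_n\to0$. Hence $V_n$ is a.s. negligible. ■
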